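# Optimal exponents for the monotonic embedding of Minkowskian data sets in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite-dimensional normed space $X$, let $\alpha_n(X)$ be the largest $p$ such that the $p$th power of the distance is Euclidean on every $n$-point subset of $X$. We determine the rate of convergence of $\alpha_n$ for all Minkowskian metrics $M_q$, up to factors depending on $q$. For $2<q<\infty$, the value is $1/2+\Theta(n^{-(2q-4)/q})$ in dimension two, $\Theta(n^{-(q-2)/(2q-2)})$ in dimension three, and $\Theta(1/n)$ in higher dimensions. This gives the order of the number of points needed for a counterexample in Schoenberg's problem on positive definite functions. We also prove that every finite-dimensional normed space has either $\alpha_n=\Theta(1/n)$ or $\alpha_n\ge c/\sqrt n$, where $c$ is an absolute constant. All three-dimensional spaces belong to the second class.

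*Keywords:* Monotonic embedding; Minkowskian metrics; Negative type; Generalized roundness; Schoenberg's problem

## 1. Introduction

A finite metric set $S$ becomes Euclidean when its distances are raised to a small enough power. Courrieu (2002) based an incremental embedding algorithm on this fact and computed the largest admissible exponent $\alpha(S)$ for random data. He observed that, for the city-block and dominance metrics, this exponent depends on the dimension of the data space, and he left the dependence unexplained. The present paper treats the worst-case form of that question: given the metric, the dimension and the number $n$ of items, how large an exponent can be fixed before the items are seen? With such an exponent, the incremental algorithm never has to restart.

Two lines of earlier work bear on this. The first concerns arbitrary metrics. Following Blumenthal's (1936) study of four points, Deza and Maehara (1990) proved that the exponent $0.72/n$ is always admissible. Complete bipartite graphs show that this order is optimal, but they do not fit in a space of fixed dimension. The bounds of Li and Weston (2010) involve further parameters of the particular set.

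The second line concerns whole spaces. Schoenberg (1938) asked for which $s$ the function $\exp(-\|x\|_q^s)$ is positive definite on $R^m$ when $q>2$. In the plane the answer is $s\le1$ (Herz, 1963; Dor, 1976). For $m\ge3$ there is no such $s>0$ (Misiewicz, 1989; Koldobsky, 1992; Zastavnyi, 1992). These theorems give the limit of the admissible exponent, but no rate. Doust, Sánchez, and Weston (2015) found an explicit obstruction for the dominance metric on $R^3$, carried by four segments. Sampling it as in Lemma 4 below gives an upper bound of order $n^{-1/3}$.

We show that the correct order in this last case is $n^{-1/2}$, and that no three-dimensional norm has a smaller order. For finite $q>2$, the rates in dimensions two and three are powers of $n$ which vary with $q$ (Table 1). The order $1/n$ in higher dimensions follows rather easily from known results. The main difficulty lies in the lower bounds, which must hold for all configurations, however many scales they contain. For small exponents we prove that random sampling produces obstructions of nearly minimum size, in any finite-dimensional normed space (Section 3). We combine this with the $L_0$ theory of Kalton, Koldobsky, Yaskin, and Yaskina (2007) in Section 4, and with Koldobsky's Fourier representation in Sections 5 and 6. The plane needs a different argument (Section 7).

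## 2. Conventions and background

### 2.1. Notations

Throughout, $X$ is $R^m$ with a norm $\|\cdot\|$. The space with the Minkowskian metric $M_q$ is denoted $\ell_q^m$, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants which may change from line to line. They are absolute in Section 3 and in Theorem 5(i), and depend only on $q$ in Sections 5–8. We write $a\asymp b$ for $cb\le a\le Cb$.

For a finite signed measure $\sigma$, its variation is $|\sigma|$, the mass of $|\sigma|$ is $\|\sigma\|$, and $\hat\sigma(\xi)=\int e^{-i\langle x,\xi\rangle}d\sigma(x)$. For a function $K$, we put $K[\sigma]=\iint K(x-y)\,d\sigma(x)\,d\sigma(y)$.

### 2.2. Definitions

For a finite set $S\subset X$, let $\alpha(S)$ be the supremum of the $p>0$ such that $(S,\|x-y\|^p)$ embeds isometrically in a Euclidean space. Let $\alpha_n(X)$ be the infimum of $\alpha(S)$ over the sets with at most $n$ points.

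A signed measure is *balanced* if it has total mass zero and a finite second moment. For $0<s\le2$, its *energy* is
$$Q_s(\sigma)=-\iint\|x-y\|^s\,d\sigma(x)\,d\sigma(y).$$
The same formula is used for all $s>0$ when the support is finite. We denote by $N_X(s)$ the least size of the support of a finitely supported balanced measure with $Q_s(\sigma)<0$. It is infinite if there is no such measure.

The *defect* $\rho_X(s)$ is the least $\rho\ge0$ such that every balanced $\sigma$ satisfies
$$Q_s(\sigma)\ge-\rho\iint\|x-y\|^s\,d|\sigma|(x)\,d|\sigma|(y).$$
It measures the failure of the generalized roundness inequality of Enflo (1969), and is a reparametrization of the modulus studied by Naor and Oleszkiewicz (2019).

The space $X$ *embeds in $L_0$* if there are a probability measure $\mu$ on the Euclidean unit sphere and a real $b$ such that
$$\ln\|x\|=b+\int\ln|\langle x,u\rangle|\,d\mu(u),\qquad x\ne0.\tag{1}$$

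### 2.3. Known results

**Theorem 1** (Schoenberg, 1937, 1938). *For a finite set $S\subset X$ and $s>0$, the following are equivalent:*

(i) *$(S,\|x-y\|^{s/2})$ is Euclidean;*

(ii) *$Q_s(\sigma)\ge0$ for all balanced $\sigma$ on $S$;*

(iii) *$[\exp(-t\|x-y\|^s)]_{x,y\in S}$ is positive semidefinite for all $t>0$.*

*These properties persist when $s$ is decreased.*

In particular,
$$\alpha_n(X)\ge s/2\iff n<N_X(s).\tag{2}$$

**Theorem 2** (Deza & Maehara, 1990). *Every metric on $n$ points becomes Euclidean when raised to the power $0.72/n$.*

**Theorem 3** (Kalton et al., 2007, Theorem 3.1 and Corollary 4.3). *The space $X$ embeds in $L_0$ if and only if $\int\ln\|x\|\,\hat\phi(x)\,dx\le0$ for every smooth even $\phi\ge0$ with compact support avoiding the origin. Every three-dimensional normed space embeds in $L_0$.*

**Lemma 1** (Pólya; see Koldobsky, 2005, Chapter 2). *For $0<q<\infty$, the Fourier transform $\gamma$ of $e^{-|z|^q}$ satisfies $|\gamma(t)|\le C_q(1+|t|)^{-1-q}$.*

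The next inequality belongs to the family studied by Borwein and Erdélyi (2006). We recall its short proof.

**Lemma 2.** *Let $P$ be a linear combination of at most $n$ functions $e^{i\omega z}$ with real $\omega$. For $z_0\in R$ and $h>0$,*
$$|P(z_0)|^2\le\frac nh\int_{z_0-h}^{z_0+h}|P(z)|^2dz.$$

**Proof.** The exponentials span a translation invariant space. Let $(e_i)$ be a basis of it which is orthonormal in $L^2[0,h]$. Some $y\in[0,h]$ has $\sum|e_i(y)|^2\le n/h$. Expand $z\mapsto P(z+z_0-y)$ in this basis and apply the Cauchy–Schwarz inequality at $z=y$. □

## 3. The defect and the size of obstructions

This section shows that, for small $s$, the number $N_X(s)$ has the order of $1/\rho_X(s)$, unless the defect is extremely small. We begin with two elementary facts.

**Lemma 3.** *Let $0<s\le1$ and $K(x)=\int|\langle x,u\rangle|^sd\nu(u)$, where $\nu$ is a positive measure. If $|K(x)-\|x\|^s|\le\delta\|x\|^s$ for all $x$, then $\rho_X(s)\le\delta$.*

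**Proof.** The function $|z|^s$ is a positive mixture of the functions $1-\cos tz$. Hence $K[\sigma]\le0$ for balanced $\sigma$, and $-Q_s(\sigma)\le(\|\cdot\|^s-K)[\sigma]$. □

**Lemma 4.** *If $\rho_X(s)>0$, then $N_X(s)\le2/\rho_X(s)+2$.*

**Proof.** Let $k=\lfloor1/\rho_X(s)\rfloor+1$. There is a balanced $\sigma$ with
$$Q_s(\sigma)<-\frac1k\iint\|x-y\|^sd|\sigma|\,d|\sigma|.$$
Normalize it so that its positive and negative parts $\sigma_\pm$ are probabilities. Draw $k$ independent points from each part, and let $\tau$ be the difference of the two empirical measures. Then
$$E\,Q_s(\tau)=Q_s(\sigma)+\frac1k\sum_\pm\iint\|x-y\|^sd\sigma_\pm\,d\sigma_\pm<0.\qquad\square$$

For the converse, we split the energy into scales by a reproducing formula of Calderón's type. Fix $e\in X$ with $\|e\|=1$. Let $Z$ have density $\frac12\exp(-|z|)$, and put
$$\Phi_r(x)=E\|x+rZe\|^s,\qquad r>0.$$

**Lemma 5.** *For $0<s\le1/4$,*
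$$|\Phi_r(x)-\Phi_r(y)|\le Csr^s(\|x-y\|/r)^{1/2},\tag{3}$$
$$|\Phi_r(x)-\|x\|^s|\le Csr^s(r/\|x\|)^{1/4}\quad\text{if }\|x\|\ge r,\tag{4}$$
$$|\Phi_r(x)-\max(r,\|x\|)^s|\le Csr^s.\tag{5}$$
*Moreover, let $\tau$ be a signed measure, not necessarily balanced, whose support is finite and has diameter at most $D$. For $b\ge3a>0$,*
$$(\Phi_b-\Phi_a)[\tau]\ge-8\rho_X(s)(D+2b)^s\|\tau\|^2.\tag{6}$$

**Proof.** For (3)–(5), homogeneity allows us to take $r=1$. From $(1+t)^s\le(1+\sqrt t)^{2s}\le1+2s\sqrt t$ we obtain
$$\|v\|^s-\|w\|^s\le2s\|w\|^{s-1/2}\|v-w\|^{1/2},\qquad w\neq0.\tag{7}$$
If $z_0$ minimizes $\|x+ze\|$, the triangle inequality gives $\|x+ze\|\ge|z-z_0|/2$. Consequently, for every $x$,
$$\int\|x+ze\|^{s-1/2}\exp(-|z|/2)\,dz\le C.\tag{8}$$
Inequality (3) follows from (7) and (8).

By (7), the left side of (4) is at most
$$2s\,E\big[|Z|^{1/2}\big(\|x\|^{s-1/2}+\|x+Ze\|^{s-1/2}\big)\big].$$
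The first term contributes at most $Cs\|x\|^{-1/4}$, and so does the second on the event $|Z|\le\|x\|/2$. For $|z|>\|x\|/2$ we have $|z|^{1/2}\exp(-|z|)\le C\|x\|^{-1/4}\exp(-|z|/2)$, and (8) applies. This proves (4). Inequality (5) follows from (3), (4) and $\Phi_1(0)=\Gamma(1+s)=1+O(s)$.

For (6), let $\eta$ be the difference of the exponential distributions with means $a$ and $b$, placed on the line spanned by $e$. On that line,
$$|\hat\eta(t)|^2=\frac{b-a}{b+a}\left(\frac1{1+a^2t^2}-\frac1{1+b^2t^2}\right).$$
The two fractions in parentheses are the characteristic functions of $aZ$ and $bZ$. Therefore
$$(\Phi_b-\Phi_a)[\tau]=\frac{b+a}{b-a}\,Q_s(\tau*\eta).$$
The measure $\tau*\eta$ is balanced. By Jensen's inequality, the integral of $\|x-y\|^s$ against two copies of its variation is at most $4\|\tau\|^2(D+2b)^s$. Since $(b+a)/(b-a)\le2$, (6) follows. □

The next proof uses a potential built from cluster sizes. Charging scales to the growth of cardinalities is a familiar device in metric embedding, for instance in Krauthgamer, Lee, Mendel, and Naor (2005).

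**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. If $X$ is a finite-dimensional normed space, $n\ge3$, and $s>0$ satisfies*
$$s\ln^2n\le c_0,\qquad n\rho_X(s)\le c_0,$$
*then $\alpha_n(X)\ge s/2$.*

**Proof.** Let $\sigma\ne0$ be balanced and supported on a set $S$ of at most $n$ points. We show that $Q_s(\sigma)>0$.

*Step 1: scales.* Put $\Lambda=n^L$ and $f=\Lambda^s-1$, where $L$ is a large absolute constant. Note that $f\ge Ls$. After fixing $L$, we choose $c_0$ so small that $s\le1/4$ and $f\ln n\le1/100$. The constants $C$ below use only $\Lambda^s\le1.01$, so they do not depend on $L$.

For $j\in\mathbb Z$, let $F_j=\Phi_{\Lambda^{j+1}}-\Phi_{\Lambda^j}$. As $r\to0$, $\Phi_r[\sigma]$ tends to $-Q_s(\sigma)$. As $r\to\infty$, it tends to $0$, by (3) and because $\sigma$ is balanced. Thus
$$Q_s(\sigma)=\sum_jF_j[\sigma].$$
For large $L$, (5) gives
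$$F_j(0)\ge0.9f\Lambda^{js},\qquad|F_j(x)|\le2f\Lambda^{js}\quad\text{for all }x.\tag{9}$$

*Step 2: clusters.* Join two points of $S$ when their distance is at most $\Lambda^j$, and let $\mathcal P_j$ be the partition into connected components. Its cells have diameter at most $n\Lambda^j$, and distinct cells are more than $\Lambda^j$ apart. Let $\sigma_j$ be obtained by moving the mass $\sigma(B)$ of each $B\in\mathcal P_j$ to one point of $B$.

Set $\delta=1/\ln n$ and
$$u(t)=t^{-1-\delta}-\frac1{6n},$$
so that $1/(5t)\le u(t)\le1/t$ for $1\le t\le n$. Writing $|B|$ for cardinality, define
$$V_j=\sum_{B\in\mathcal P_j}\sigma(B)^2u(|B|),\qquad W=\sum_j\Lambda^{js}V_j.$$
The number $V_j$ is a positive constant for very negative $j$ and vanishes for large $j$. Hence $0<W<\infty$. The Cauchy–Schwarz inequality gives $\|\sigma_j\|^2\le5nV_j$.

*Step 3: localization.* The measure $\sigma_{l+1}$ results from moving each atom of $\sigma_l$ by at most $n\Lambda^{l+1}$. By (3),
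$$|F_j[\sigma_l]-F_j[\sigma_{l+1}]|\le Cs\,n^{3/2}\Lambda^{js}\Lambda^{(l+1-j)/2}V_l.$$
Since $\sigma_l=\sigma$ for very negative $l$, summing over $l\le j-2$ bounds the error made in replacing $F_j[\sigma]$ by $F_j[\sigma_{j-1}]$.

Next discard from $F_j[\sigma_{j-1}]$ the pairs of atoms lying in different cells of $\mathcal P_{j+2}$. By (4), this costs at most $Csn\Lambda^{js}\Lambda^{-1/4}V_{j-1}$.

Summed over $j$, all these errors are at most $Csn^{3/2}\Lambda^{-1/4}W$, which is below $fW/100$ for large $L$. For $T\in\mathcal P_{j+2}$, let $\tau_{j,T}$ be the restriction of $\sigma_{j-1}$ to $T$. We have obtained
$$Q_s(\sigma)\ge\sum_{j,T}F_j[\tau_{j,T}]-fW/100.\tag{10}$$

*Step 4: two kinds of cells.* In what follows, $B$ ranges over the cells of $\mathcal P_{j-1}$ contained in $T$. Put
$$A_{j,T}=\|\tau_{j,T}\|=\sum_B|\sigma(B)|.$$
Call $(j,T)$ *dominated* if some $|\sigma(B)|$ is at least $0.9A_{j,T}$, and *mixed* otherwise. For a dominated pair, (9) gives
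$$F_j[\tau_{j,T}]\ge(0.81\cdot0.9-0.19\cdot2)f\Lambda^{js}A_{j,T}^2\ge\tfrac13f\Lambda^{js}A_{j,T}^2.\tag{11}$$
For a mixed pair, we use (6) with $D+2b\le\Lambda^{j+3}$ to get
$$F_j[\tau_{j,T}]\ge-16\rho_X(s)\Lambda^{js}A_{j,T}^2.\tag{12}$$

*Step 5: mixed cells decrease the potential.* Let
$$\Delta_{j,T}=\sum_B\sigma(B)^2u(|B|)-\sigma(T)^2u(|T|).$$
This is zero if $A=A_{j,T}$ vanishes. Otherwise put $w_B=|\sigma(B)|/A$, $w=\max_Bw_B$ and $t_B=|B|/|T|$. Jensen's inequality gives
$$\sum_Bw_B^2t_B^{-1-\delta}\ge w^{-\delta}\sum_Bt_B(w_B/t_B)^{2+\delta}\ge w^{-\delta}.$$
Since $|\sigma(T)|\le A$ and $\sum w_B^2\le w$, it follows that
$$\Delta_{j,T}\ge A^2\left(|T|^{-1-\delta}(w^{-\delta}-1)+\frac{1-w}{6n}\right)\ge0.$$
For a mixed pair $w<0.9$, and so
$$\Delta_{j,T}\ge\frac\delta{10}\sigma(T)^2u(|T|)+\frac{A_{j,T}^2}{60n}.$$
On the other hand,
$$\sum_{j,T}\Lambda^{js}\Delta_{j,T}=\sum_j\Lambda^{js}(V_{j-1}-V_{j+2})=(\Lambda^s-\Lambda^{-2s})W\le3fW.$$
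Therefore
$$\sum_{\rm mixed}\Lambda^{js}A_{j,T}^2\le180nfW,\qquad\sum_{\rm mixed}\Lambda^{js}\sigma(T)^2u(|T|)\le30fW\ln n\le0.3W.$$
The last sum, taken over all pairs, equals $\Lambda^{-2s}W\ge0.98W$. As $A_{j,T}^2\ge\sigma(T)^2u(|T|)$, we deduce that
$$\sum_{\rm dominated}\Lambda^{js}A_{j,T}^2\ge W/2.$$
Substitution in (10)–(12) yields
$$Q_s(\sigma)\ge fW\left(\frac16-\frac1{100}-2880\,n\rho_X(s)\right),$$
which is positive when $c_0$ is small. □

**Corollary 1.** *Let $a>0$. If $\rho_X(s)\asymp s^a$ as $s\to0$, then $\alpha_n(X)\asymp n^{-1/a}$ as $n\to\infty$, with constants depending on $a$ and on those in the hypothesis.*

**Proof.** Apply Theorem 4 with $s$ a small multiple of $n^{-1/a}$. Apply Lemma 4 and (2) with $s$ a large multiple of $n^{-1/a}$. □

## 4. A gap between the possible rates

We now show that no finite-dimensional normed space has a rate strictly between $1/n$ and $1/\sqrt n$. We use the classical identity
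$$E\ln|a+bZ|=\tfrac12\ln(a^2+b^2),\tag{13}$$
where $Z$ now denotes a standard Cauchy variable.

**Theorem 5.** *Let $X$ be a finite-dimensional normed space.*

(i) *If $X$ embeds in $L_0$, and in particular if $\dim X=3$, then $\rho_X(s)\le Cs^2$ for $s\le1/4$, and $\alpha_n(X)\ge c/\sqrt n$ for all $n\ge3$. The constants are absolute.*

(ii) *Otherwise, there is a constant $C_X$ such that $0.72/n\le\alpha_n(X)\le C_X/n$ for all large $n$.*

**Proof.** (i) Take $\mu$ as in (1), and let $\|e\|=\|x\|=1$. The function
$$Y(u)=\ln|\langle x,u\rangle|-\ln|\langle e,u\rangle|$$
is $\mu$-integrable and has mean zero. For $t>0$, (1) and (13) give
$$\frac12\int\ln\big(1+t^2\exp(2Y)\big)\,d\mu=E\ln\|e+tZx\|\le E\ln(1+t|Z|)\le C\sqrt t.$$
Fubini's theorem applies because the positive parts of the logarithms are integrable. Taking $t=\exp(-y)$, we get $\mu(Y\ge y)\le C\exp(-y/2)$. Exchanging $e$ and $x$ gives the same bound for $-Y$. Hence, for $s\le1/4$,
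$$K(x):=\int\frac{|\langle x,u\rangle|^s}{|\langle e,u\rangle|^s}\,d\mu(u)=\int\exp(sY)\,d\mu=1+O(s^2),$$
uniformly for $\|x\|=1$. By homogeneity and Lemma 3, $\rho_X(s)\le Cs^2$. Theorem 4 now applies with $s=c/\sqrt n$.

(ii) By Theorem 3, some smooth even $\phi\ge0$, compactly supported away from the origin, has $\int\ln\|x\|\,\hat\phi>0$. Choose a smooth even real $\chi$, also compactly supported away from the origin, which equals $1$ on the support of $\phi$. For small $\delta>0$, the strict inequality still holds for $\phi+\delta\chi^2$, which is the square of $\chi\sqrt{\phi+\delta}$.

Let $\sigma$ be the measure whose Fourier transform is $\chi\sqrt{\phi+\delta}$. It is real and balanced, with a rapidly decreasing smooth density. By dominated convergence,
$$\lim_{s\to0}\frac{-Q_s(\sigma)}s=\iint\ln\|x-y\|\,d\sigma\,d\sigma>0.$$
Thus $\rho_X(s)\ge c_Xs$ for small $s$. Lemma 4 and (2) give the upper bound, and Theorem 2 gives the lower bound. □

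The following fact is a form of the second derivative test of Koldobsky (1998). We include a direct proof.

**Lemma 6.** *For $2<q\le\infty$, the space $\ell_q^4$ does not embed in $L_0$.*

**Proof.** Let $U\in R^3$ have independent standard Cauchy coordinates, and put $h(t)=E\ln\|(U,t)\|_q$. Suppose that (1) holds, and write $u=(u',u_4)$. Both $u'$ and $u_4$ are nonzero $\mu$-almost everywhere. Since $\langle U,u'\rangle$ is distributed as $\|u'\|_1Z$, (13) gives
$$h(t)-h(0)=\frac12\int\ln\left(1+\frac{t^2u_4^2}{\|u'\|_1^2}\right)d\mu.$$
By concavity, this is at least a positive multiple of $t^2$ for $0<t\le1$.

Now take $2<r<\min(q,3)$. We have $\|(U,t)\|_q^r\le\|U\|_q^r+t^r$, so $h(t)-h(0)\le t^rE\|U\|_q^{-r}$. This expectation is finite because $U$ has a bounded density in $R^3$. Letting $t\to0$ gives a contradiction. □

## 5. Spectral density of a Minkowskian metric

In this section $2<q<\infty$. We start from the Fourier representation used by Koldobsky (1992, 2005), and then estimate the width and depth of the region where its density is negative.

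Let $\varphi(z)=\exp(-|z|^q)$, $\gamma=\hat\varphi$, and $0\le\varepsilon\le\min(1/4,(q-2)/2)$. For $\xi\in R^3\setminus\{0\}$, define
$$G_\varepsilon(\xi)=\int_0^\infty t^{2+\varepsilon}\gamma(t\xi_1)\gamma(t\xi_2)\gamma(t\xi_3)\,dt.$$
By Lemma 1, the integral of the absolute value is at most $C|\xi|^{-3-\varepsilon}$. The function $G_\varepsilon$ is homogeneous of degree $-3-\varepsilon$ and invariant under permutations and sign changes of the coordinates. For $\xi\in R^2$, we write $G_\varepsilon(\xi)$ for $G_\varepsilon(0,\xi)$.

Let $m\in\{2,3\}$, $\varepsilon>0$ and $s=3-m+\varepsilon$. Fourier inversion gives
$$1-\exp(-\|tx\|_q^q)=(2\pi)^{-m}\int_{R^m}(1-\cos t\langle x,\xi\rangle)\prod_{i=1}^m\gamma(\xi_i)\,d\xi.$$
Integrate against $t^{-1-s}dt$ over $t>0$. The left side becomes $\Gamma(1-s/q)\|x\|_q^s/s$, and a change of variables on the right gives
$$\|x\|_q^s=\kappa s\int_{R^m}(1-\cos\langle x,\xi\rangle)G_\varepsilon(\xi)\,d\xi,\tag{14}$$
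where $1/\kappa=(2\pi)^m\gamma(0)^{3-m}\Gamma(1-s/q)\asymp1$. Thus every balanced measure satisfies
$$Q_s(\sigma)=\kappa s\int_{R^m}|\hat\sigma(\xi)|^2G_\varepsilon(\xi)\,d\xi.\tag{15}$$

**Lemma 7.** *For all sufficiently small $\varepsilon>0$ and all $a\in[-1,1]^2$,*
$$c|a|^{q-2}-C\varepsilon\le G_\varepsilon(a,1)\le C|a|^{q-2}-c\varepsilon.$$
*The upper bound holds for all $a\in R^2$.*

**Proof.** *Step 1.* Let $Y_1,Y_2$ be independent with density $\varphi/\gamma(0)$, and let $Y=a_1Y_1+a_2Y_2$. From
$$-\varphi''(z)=\frac1\pi\int_0^\infty t^2\gamma(t)\cos tz\,dt\tag{16}$$
we obtain $G_0(a,1)=\pi\gamma(0)^2E[-\varphi''(Y)]$. On the whole line,
$$-\varphi''(z)=q(q-1)|z|^{q-2}+O(|z|^{2q-2}).$$
Hence $G_0(a,1)\asymp|a|^{q-2}$ for small $a$.

For any $a\ne0$, the density of $Y$ is even and log-concave, so it is a mixture of uniform densities on intervals $[-b,b]$. The average of $-\varphi''$ on such an interval is $-\varphi'(b)/b>0$. Therefore $G_0(a,1)>0$. By continuity, $G_0(a,1)\asymp|a|^{q-2}$ on the whole square.

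*Step 2.* By Lemma 1, both $G_\varepsilon(a,1)$ and $\partial_\varepsilon G_\varepsilon(a,1)$ are bounded and continuous in $(\varepsilon,a)$, for $a\in R^2$. Together with Step 1, this proves the lower bound.

*Step 3.* Since $\varphi''(0)=0$, (16) can be written
$$\varphi''(z)=\frac1\pi\int_0^\infty t^2\gamma(t)(1-\cos tz)\,dt.$$
Put $k_\varepsilon=\int_0^\infty(1-\cos z)z^{-1-\varepsilon}dz$, so that $\varepsilon k_\varepsilon\to1$ as $\varepsilon\to0$. Integrating against $z^{-1-\varepsilon}dz$, and then by parts, we find
$$G_\varepsilon(0,0,1)=\frac{\pi\gamma(0)^2(1+\varepsilon)}{k_\varepsilon}\int_0^\infty\varphi'(z)z^{-2-\varepsilon}dz.$$
The last integral tends to a finite negative limit. Thus $\partial_\varepsilon G_\varepsilon(a,1)$ is negative at $\varepsilon=0$, $a=0$, and is at most $-c$ in a neighbourhood of that point. This proves the upper bound when $|a|$ is below some fixed $a_0>0$. For $|a|\ge a_0$, it follows from boundedness after increasing $C$. □

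**Lemma 8.** *Let $m\in\{2,3\}$, $s=3-m+\varepsilon$ and $k=\lceil q\rceil$. Fix a smooth probability density $\beta$ supported in $[0,1]^{m-1}$, and define*
$$\sigma_\theta=\theta^{m-1}\beta(\theta y)\,dy\otimes\sum_{i=0}^k(-1)^i\binom ki\delta_i.$$
*If $\theta$ is a sufficiently small constant multiple of $\varepsilon^{1/(q-2)}$, then $Q_s(\sigma_\theta)\le-cs\varepsilon\theta^{m-1}$ for all small $\varepsilon>0$.*

**Proof.** Write $\xi=(\xi',t)$. The measure is balanced, and
$$|\hat\sigma_\theta(\xi)|^2=|\hat\beta(\xi'/\theta)|^2(2-2\cos t)^k.$$
By Lemma 7 and homogeneity,
$$G_\varepsilon(\xi',t)\le C|\xi'|^{q-2}|t|^{-1-q-\varepsilon}-c\varepsilon|t|^{-3-\varepsilon}.$$
Insert this in (15). Since $k\ge q$, both integrals in $t$ converge and are of order $1$, uniformly in $\varepsilon$. We obtain $Q_s(\sigma_\theta)\le s\theta^{m-1}(C\theta^{q-2}-c\varepsilon)$. □

## 6. Embedding three-dimensional data

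By Corollary 1, the rate in dimension three is determined by the order of the defect, which we now compute.

**Theorem 6.** *For $2<q<\infty$, as $s\to0$ and $n\to\infty$,*
$$\rho_{\ell_q^3}(s)\asymp s^{(2q-2)/(q-2)},\qquad\alpha_n(\ell_q^3)\asymp n^{-(q-2)/(2q-2)}.$$
*For the dominance metric, $\rho_{\ell_\infty^3}(s)\asymp s^2$ and $\alpha_n(\ell_\infty^3)\asymp n^{-1/2}$.*

**Proof.** *Step 1: lower bound on the defect for finite $q$.* In Lemma 8, take $m=3$, so that $s=\varepsilon$. The measure $\sigma_\theta$ has $\|\sigma_\theta\|=2^k$, and its support has diameter at most $C/\theta$. Since $\theta^{-s}$ is bounded,
$$\rho_{\ell_q^3}(s)\ge cs^2\theta^2\asymp s^{2+2/(q-2)}.$$

*Step 2: upper bound for finite $q$.* Divide the integral (14) according to which coordinate of $\xi$ is largest in absolute value. In the third region substitute $\xi=t(a,1)$, and proceed similarly in the other two. Integration in $t$ gives
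$$\|x\|_q^s=\sum_{i=1}^3\int_{[-1,1]^2}|x_i+a_1x_{i+1}+a_2x_{i+2}|^s\,w(a)\,da,\tag{17}$$
where indices are taken modulo $3$ and $w(a)=2\kappa sk_sG_s(a,1)$.

Write $D_\theta=[-\theta,\theta]^2$. As $\kappa sk_s\asymp1$, Lemma 7 provides a constant $C_1$ and a number $\theta\asymp s^{1/(q-2)}$ such that $w\ge-C_1s$ on $D_\theta$ and $w\ge C_1s$ on the rest of the square. For small $s$ we have $2\theta\le1$. The function
$$v=\frac{C_1s}3\,\big(4\cdot1_{D_\theta}-1_{D_{2\theta}}\big)$$
has integral zero, and $w+v\ge0$. Let $K(x)$ be the right side of (17) with $w$ replaced by $w+v$.

Consider a nonzero affine function $l$ of $a$, and let $M=\max_{D_{2\theta}}|l|$. If $|l|\le\delta M$ somewhere in $D_{2\theta}$, with $\delta<1/2$, then $|\nabla l|\ge cM/\theta$. Hence the set $\{a\in D_{2\theta}:|l(a)|\le\delta M\}$ has area at most $C\delta\theta^2$. Using $\int v=0$, we conclude that
$$\left|\int|l|^sv\right|\le\int(M^s-|l|^s)|v|\le C_1s^2M^s\int_{D_{2\theta}}\ln\frac M{|l|}\le Cs^2\theta^2M^s.$$
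Each affine function in (17) has $M\le3\|x\|_q$. Therefore $|K(x)-\|x\|_q^s|\le Cs^2\theta^2\|x\|_q^s$, and Lemma 3 gives the required bound.

*Step 3: the dominance metric.* The upper bound on the defect is Theorem 5(i). For the lower bound, let $\psi$ be a function whose Fourier transform is real, even, smooth, not identically zero, and supported in
$$\{|\xi_1|\le1,\ |\xi_2|\le1,\ 3\le|\xi_3|\le4\}.$$
Then $\sigma=\psi\,dx$ is balanced. The function $H(t)=\int_{[-t,t]^3}\psi*\psi$ is bounded and decreases rapidly, and
$$Q_s(\sigma)=s\int_0^\infty t^{s-1}H(t)\,dt,\qquad H(t)=(2\pi)^{-3}\int\hat\psi(\xi)^2\prod_{i=1}^3\frac{2\sin t\xi_i}{\xi_i}\,d\xi.$$
With $\lambda=|\xi_3|+a_1\xi_1+a_2\xi_2\in[1,6]$, the product equals
$$\frac{2t^2}{|\xi_3|}\int_{[-1,1]^2}\sin t\lambda\,da.$$
Insert a factor $\exp(-\delta t)$ in the integral for $Q_s$, and let $\delta\to0$. Uniformly for $\lambda\in[1,6]$,
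$$\int_0^\infty\exp(-\delta t)\,t^{s+1}\sin t\lambda\,dt=\Gamma(s+2)\,\mathrm{Im}\,(\delta-i\lambda)^{-s-2}\longrightarrow-\Gamma(s+2)\lambda^{-s-2}\sin\frac{\pi s}2.$$
Hence $Q_s(\sigma)\le-cs^2$. As $\sigma$ does not depend on $s$, the defect is at least $cs^2$.

In both cases, Corollary 1 gives the order of $\alpha_n$. □

## 7. Embedding two-dimensional data

In the plane the critical value of $s$ is $1$, so Theorem 4 does not apply. We use stratified sampling to build an obstruction, and Lemma 2 to show that its size has the least possible order.

**Theorem 7.** *For $2<q<\infty$, as $\varepsilon\to0^+$ and $n\to\infty$,*
$$N_{\ell_q^2}(1+\varepsilon)\asymp\varepsilon^{-q/(2q-4)},\qquad\alpha_n(\ell_q^2)-\tfrac12\asymp n^{-(2q-4)/q}.$$

**Proof.** By (2), it suffices to prove the first statement. Put $s=1+\varepsilon$. The claimed order is $1/(\theta\sqrt\varepsilon)$ whenever $\theta\asymp\varepsilon^{1/(q-2)}$.

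*Step 1: an obstruction.* The measure $\sigma=\sigma_\theta$ of Lemma 8 is carried by $k+1$ segments of length $1/\theta$, and has constant sign on each. Cut every segment into $l\ge1/\theta$ equal pieces $I$. Each piece has length $1/(l\theta)\le1$, and $|\sigma(I)|\le C/l$.

For each piece of nonzero mass, draw independently a point $Y_I$ with distribution $\sigma|_I/\sigma(I)$. The measure $\tau=\sum_I\sigma(I)\delta_{Y_I}$ is balanced. If $Y_I'$ is an independent copy of $Y_I$, then
$$E\,Q_s(\tau)=Q_s(\sigma)+\sum_I\sigma(I)^2E\|Y_I-Y_I'\|^s\le-c\varepsilon\theta+\frac C{l^2\theta}.$$
This is negative when $l$ is a large multiple of $1/(\theta\sqrt\varepsilon)$, which proves the upper bound.

*Step 2: regions of the spectrum.* Now let $\sigma$ be any balanced measure with at most $n$ atoms. Put $P=\hat\sigma$, and consider the finite measure $d\lambda=|P(\xi)|^2|\xi|^{-3-\varepsilon}d\xi$. Define
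$$\omega(\xi)=\frac{\min(|\xi_1|,|\xi_2|)}{\max(|\xi_1|,|\xi_2|)},\qquad B=\{\omega\le\theta\},\qquad D=\{\omega\ge1/4\},$$
where $\theta$ is now a large constant multiple of $\varepsilon^{1/(q-2)}$. For small $\varepsilon$, we have $\theta<1/4$, and Lemma 7 gives
$$|\xi|^{3+\varepsilon}G_\varepsilon(\xi)\ge\varepsilon-C_1\varepsilon1_B+c_11_D$$
with positive constants $C_1,c_1$. By (15),
$$\frac{Q_s(\sigma)}{\kappa s}\ge\varepsilon\|\lambda\|-C_1\varepsilon\lambda(B)+c_1\lambda(D).\tag{18}$$

*Step 3: a concentration inequality.* We claim that, for every $r\ge1$,
$$\lambda(B)\le\frac{C_2n\theta}r\big(\|\lambda\|+r^{2+\varepsilon}\lambda(D)\big).\tag{19}$$
The set $B$ consists of four congruent sectors, and it is enough to treat $B_0=\{|\xi_1|\le\theta\xi_2\}$.

Fix $b\in[1,2]$, and use the coordinates $\xi=(z,y+bz)$. On $B_0\setminus\{0\}$ we have $y>0$, $|z|\le2\theta y$ and $|\xi|\ge y/2$. For fixed $y$, the function $z\mapsto P(z,y+bz)$ is a combination of at most $n$ exponentials. Apply Lemma 2 with $h=ry$, and integrate over $B_0$:
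$$\lambda(B_0)\le\frac{Cn\theta}r\int_0^\infty y^{-3-\varepsilon}\int_{|z|\le2ry}|P(z,y+bz)|^2dz\,dy.$$
In the original coordinates, with $y=\xi_2-b\xi_1$, the double integral is
$$\int|P(\xi)|^2\,y^{-3-\varepsilon}\,1_{\{y\ge|\xi_1|/(2r)\}}\,d\xi.$$

The part where $y\ge|\xi|/10$ is at most $C\|\lambda\|$. In the remaining part, the inequality $|\xi|\le3|\xi_1|+y$ gives $|\xi_1|\ge0.3|\xi|$ and $y\le|\xi_1|/3$. Thus $\xi_2/\xi_1\in[2/3,7/3]$, and $\xi\in D$.

Finally, average over $b\in[1,2]$. For fixed $\xi\in D$, the averaged weight of the remaining part is at most
$$\frac1{|\xi_1|}\int_{|\xi_1|/(2r)}^\infty y^{-3-\varepsilon}dy\le Cr^{2+\varepsilon}|\xi|^{-3-\varepsilon}.$$
This proves (19).

*Step 4.* Take $r=c_2/\sqrt\varepsilon$, with $c_2$ so small that $\varepsilon r^{2+\varepsilon}\le c_1$. For small $\varepsilon$ we have $r\ge1$. If $n\le r/(C_1C_2\theta)$, then (18) and (19) give
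$$\frac{Q_s(\sigma)}{\kappa s}\ge(c_1-\varepsilon r^{2+\varepsilon})\lambda(D)\ge0.$$
Hence every obstruction has at least $c/(\theta\sqrt\varepsilon)$ points. □

## 8. The complete list of rates

The preceding results, together with a few classical cases, cover all Minkowskian metrics.

**Corollary 2.** *The exponent $\alpha_n(\ell_q^m)$ is given by Table 1. The exact values hold for $n\ge4$. The orders hold as $n\to\infty$, with constants depending only on $q$.*

Table 1. Largest exponent admissible for all $n$-point subsets of $(R^m,M_q)$

| Dimension | $1\le q\le2$ | $2<q<\infty$ | $q=\infty$ |
|---|---|---|---|
| $m=1$ | $1$ | $1$ | $1$ |
| $m=2$ | $q/2$ | $\frac12+\Theta(n^{-(2q-4)/q})$ | $1/2$ |
| $m=3$ | $q/2$ | $\Theta(n^{-(q-2)/(2q-2)})$ | $\Theta(n^{-1/2})$ |
| $m\ge4$ | $q/2$ | $\Theta(1/n)$ | $\Theta(1/n)$ |

**Proof.** The exact values are classical. A line is Euclidean, and three collinear points exclude every exponent above $1$. For $q\le2$, the energy $Q_q$ is a sum of nonnegative one-dimensional energies. Alternating signs on the vertices of a unit coordinate square give $Q_s=8-4\cdot2^{s/q}$, which is negative for $s>q$. The space $\ell_\infty^2$ is isometric to $\ell_1^2$.

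The other entries for $m=2,3$ are Theorems 7 and 6. For $m\ge4$ and $q>2$, use Theorem 2, the inequality $\alpha_n(\ell_q^m)\le\alpha_n(\ell_q^4)$, Lemma 6 and Theorem 5(ii). □

By Theorem 1 and dilation, $N_{\ell_q^m}(s)$ is also the least order of a matrix $[\exp(-\|x_i-x_j\|_q^s)]$ with a negative eigenvalue. For $2<q<\infty$, the smallest counterexamples in Schoenberg's problem therefore have size of order $(s-1)^{-q/(2q-4)}$ in the plane, as $s\to1^+$. As $s\to0$, their size has order $s^{-(2q-2)/(q-2)}$ in dimension three, and $1/s$ in higher dimensions.

## 9. Conclusion

For data with the metric $M_q$, $q>2$, knowledge of the dimension improves the order of the general guarantee $0.72/n$ exactly when the dimension is at most three. Table 1 gives the full extent of that improvement. In dimension three, an exponent of order $n^{-1/2}$ can be fixed without even knowing the norm, and the dominance metric shows that no larger order is possible.

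We have not determined the leading constants, including their dependence on $m\ge4$. Nor have we treated uniformly random data, which Courrieu (2002) used in his experiments; for such data our results supply lower bounds only.
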